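\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\IMED}{\textnormal{\texttt{IMED}}}
\newcommand{\IMEDUB}{\textnormal{\texttt{IMED-UB}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\ahat}{\widehat{a}}

\title{A Short Analysis of Indexed Minimum Empirical Divergence\\ for Unimodal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

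\begin{document}
\maketitle

\begin{abstract}
We study the \IMEDUB{} algorithm of Saber, M\'enard and Maillard for unimodal bandits with rewards in a one-dimensional exponential family. We give a short, self-contained proof of its finite-time bound. The proof examines a single time step, takes two expectations, and needs no boundary crossing theorem. The bound was stated for every family, but it is false for exponential distributions. Our proof covers exactly the families for which it is true. For Bernoulli, Poisson and Gaussian rewards it replaces the $\sqrt{\log T}$ remainder by a constant.
\end{abstract}

\section{Introduction}

In a stochastic bandit, each arm $a$ of a finite set $\cA$ carries an unknown distribution $\nu_a$ with mean $\mu_a$. At time $t$ the learner uses past observations to select an arm $a_t$ and collects a fresh sample of $\nu_{a_t}$. If $N_a(T)$ is the number of pulls of $a$ up to time $T$ and $\mu^\star=\max_a\mu_a$, the regret on the configuration $\nu=(\nu_a)_{a\in\cA}$ is
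\[
R(\nu,T)=\sum_{a\in\cA}(\mu^\star-\mu_a)\,\E_\nu[N_a(T)].
\]
Without any relation between the arms, a uniformly good learner has to pull every sub-optimal arm logarithmically often \citep{LR85}.

\paragraph{Structured configurations.}
Unimodality, studied by \citet{YM11} and \citet{CP14}, confines this cost to the neighbours of the best arm. \citet{SMM21} exploit it with \IMEDUB, a local version of the \IMED{} algorithm of \citet{HT15}. Their main result, Theorem~5, bounds $\E_\nu[N_a(T)]$ at every horizon. Its proof introduces four kinds of random sets of times and establishes inclusions between them. It then bounds their sizes using stopping times, Pinsker's inequality, a time-uniform Chernoff bound, and the boundary crossing theorem of \citet{M18}, which builds on \citet{L88} and carries most of the difficulty. An earlier version \citep{SMM20}, also organized around sets of times, obtains a bounded remainder for Bernoulli and Gaussian rewards only. A multimodal extension appears in \citet{SM24}.

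\paragraph{Unimodal structure.}
The arms are the vertices of a known undirected graph $G$ of maximum degree $d\ge1$, and $\cV_a$ is the set of neighbours of $a$. A configuration is unimodal if it has a unique best arm $a^\star$, reachable from every other arm by a path along which the means strictly increase. We write $\cD$ for the set of unimodal configurations with $\nu_a=p(\mu_a)$, where $\cP=\{p(\mu):\mu\in\Theta\}$ is a known exponential family with densities
\[
f(x,\mu)=\exp\big(\theta_\mu x-\psi(\theta_\mu)\big).
\]
As usual, the natural parameter ranges over an open interval, $\psi''>0$, and the mean $\mu=\psi'(\theta_\mu)$ ranges over an open interval $\Theta$ whose closure contains the rewards.

\paragraph{Contributions.}
We bound $N_a(T)$ on every sample path by a few variables that depend on the reward sequences only (Lemma~\ref{lem:last}). No set of times has to be counted. The expectations of these variables follow from a second-moment computation and from the product rule for derivatives, which reduces $k$ rewards to one (Lemma~\ref{lem:one}). This reduction takes the place of the boundary crossing theorem.

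The resulting bound, Theorem~\ref{th:main}, holds for every family $\cP$. Theorem~5 of \citet{SMM21} cannot be proved in that generality, since it fails for exponential distributions, one of its stated examples (Section~\ref{sec:examples}). We deduce it under a condition on a single reward, and show that this condition is also necessary (Corollary~\ref{cor:source}).

Several ingredients are borrowed. The index comparisons \eqref{eq:index} are those of \citet{SMM21}, and looking at the last pull of an arm is a common device. Paying for an underestimated arm by the exponential of its index, summed over its sample sizes, goes back to \citet{HT15}; see also \citet{H19}. Lemma~\ref{lem:L} is the inequality of \citet{K62}, applied to last deviation times in the spirit of \citet{CL75}. \citet[Appendix~D.4]{QJZ25} noticed that an integral similar to ours diverges for exponential rewards, which obstructs the analysis of a randomized relative of \IMED. We have not seen Lemma~\ref{lem:one} or the characterization in Corollary~\ref{cor:source} elsewhere.

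\paragraph{Notations.}
We write $u\wedge v=\min(u,v)$, $u_+=\max(u,0)$ and $u_-=(-u)_+$. The Kullback--Leibler divergence between $p(x)$ and $p(z)$ is $\KL(x|z)$, extended by limits to the endpoints of $\Theta$, with $\KL(x|x)=0$. We use two standard facts. First,
\begin{equation}\label{eq:dual}
\KL(x|z)=\sup_{m\in\Theta}\log\frac{f(x,m)}{f(x,z)}\qquad(x\in\overline\Theta,\ z\in\Theta).
\end{equation}
Second, $\KL(x'|z')\le\KL(x|z)$ when $x\le x'\le z'\le z$. We set $\KL^+(x|z)=\KL(x|z)$ if $x<z$, and $\KL^+(x|z)=0$ otherwise.

\section{Regret lower bound}

This section only fixes the meaning of optimality; the finite-time bounds do not use it. An algorithm is \emph{consistent} if $R(\nu,T)=o(T^\alpha)$ for all $\nu\in\cD$ and $\alpha>0$. Raising the mean of a neighbour of $a^\star$ just above $\mu^\star$ preserves unimodality, so the classical change of measure applies to that arm.

\begin{proposition}[\citealp{LR85,CP14}]\label{prop:lb}
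Under a consistent algorithm, for all $\nu\in\cD$ and $a\in\cV_{a^\star}$, we have $\liminf_{T}\E_\nu[N_a(T)]/\log T\ge1/\KL(\mu_a|\mu^\star)$. Hence
\[
\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c(\nu):=\sum_{a\in\cV_{a^\star}}\frac{\mu^\star-\mu_a}{\KL(\mu_a|\mu^\star)}.
\]
\end{proposition}

\section{The algorithm and its guarantees}

\subsection{The \IMEDUB{} algorithm}

Let $\muhat_a(t)$ be the empirical mean of arm $a$ at time $t$, let $\muhat^\star(t)=\max_a\muhat_a(t)$, and let
\[
I_a(t)=N_a(t)\,\KL\big(\muhat_a(t)\big|\muhat^\star(t)\big)+\log N_a(t).
\]
After one pull of every arm, \IMEDUB{} repeats two steps for $t\ge|\cA|$, breaking ties arbitrarily.
\begin{enumerate}
\item Among the arms with empirical mean $\muhat^\star(t)$, select a least pulled one. This is the \emph{leader} $\ahat^\star_t$.
\item Pull an arm $a_{t+1}$ that minimizes $I_a(t)$ over $a\in\{\ahat^\star_t\}\cup\cV_{\ahat^\star_t}$.
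\end{enumerate}

\subsection{Upper bounds and asymptotic optimality}

Our remainder term is expressed through an expectation over one reward. For $z<\mu$ in $\Theta$ and $T\ge1$, let
\[
\Gamma_T(z,\mu)=\E_{X\sim p(\mu)}\Big[T\wedge e^{\KL^+(X|z)}\Big].
\]
This is a truncated and tilted form of the Shtarkov integral \citep[see][]{GH09}. It is bounded in $T$ for Bernoulli, Poisson and Gaussian rewards (Section~\ref{sec:examples}).

Given $\nu\in\cD$, fix $\eta>0$ and, for each $b\ne a^\star$, a neighbour $b^+\in\cV_b$ such that $\mu_{b^+}\ge\mu_b+2\eta$. Unimodality makes this possible. The points $y_b=\mu_{b^+}-\eta$ and $z_b=\mu_{b^+}-\eta/2$ lie between $\mu_b$ and $\mu_{b^+}$, hence in $\Theta$. Put
\[
\sigma^2=\max_{a\in\cA}\mathrm{Var}(\nu_a),
\qquad
H_\nu(T)=\max_{b\ne a^\star}\frac{2\,\Gamma_T(z_b,\mu_{b^+})}{\big(1-e^{-\KL(y_b|z_b)}\big)^3}.
\]

\begin{theorem}[Upper bounds]\label{th:main}
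For every family $\cP$ and all $\nu\in\cD$, $0<\epsilon<\eta$, $T\ge1$ and $a\ne a^\star$, \IMEDUB{} satisfies
\[
\E_\nu[N_a(T)]\le
\frac{\ind\{a\in\cV_{a^\star}\}\,\log T}{\KL(\mu_a+\epsilon|\mu^\star-\epsilon)}
+(d+1)H_\nu(T)+(d+1)\frac{2\sigma^2}{\epsilon^2}+1 .
\]
\end{theorem}

We compare this with Theorem~5 of \citet{SMM21}. Let $\epsilon_\nu=\min_{a\ne a'}|\mu_a-\mu_{a'}|/2$, and let $\sigma_\epsilon^2$ be the largest variance of $p(m)$ for $m\in\bigcup_a[\mu_a-\epsilon,\mu_a]$. That theorem asserts that, for $0<\epsilon<\epsilon_\nu$, $T\ge1$ and $a\neq a^\star$,
\begin{equation}\label{eq:source}
\begin{split}
\E_\nu[N_a(T)]\le{}&\ind\{a\in\cV_{a^\star}\}\frac{1+\alpha_\nu(\epsilon)}{\KL(\mu_a|\mu^\star)}\log T
+2d\,C_\epsilon\sqrt{\log(c_\epsilon T)}+d\big(1+c_{\epsilon_\nu}^{-1}\big)\\
&+d(2d+3)\frac{2\sigma_{\epsilon_\nu}^2e^{\epsilon_\nu^2/2\sigma_\epsilon^2}}{\epsilon^2}+1 .
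\end{split}
\end{equation}
Here $c_\epsilon,C_\epsilon>0$ do not depend on $T$; they come from the boundary crossing theorem and are not made explicit. The function $\alpha_\nu\ge0$ tends to $0$ with $\epsilon$. We take the smallest one that the original argument allows,
\[
1+\alpha_\nu(\epsilon)=\max_{a\in\cV_{a^\star}}\frac{\KL(\mu_a|\mu^\star)}{\KL(\mu_a+\epsilon|\mu^\star-\epsilon)}.
\]

\begin{corollary}[The bound of Saber, M\'enard and Maillard]\label{cor:source}
For a family $\cP$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma_T(z,\mu)=O(\sqrt{\log T})$ as $T\to\infty$, for all $z<\mu$ in $\Theta$.
\item[(ii)] For every graph and every $\nu\in\cD$, there are positive constants for which \eqref{eq:source} holds.
\end{enumerate}
Under (i), with $\eta=\epsilon_\nu$, one may take $c_\epsilon=e$ and $C_\epsilon=\sup_{T\ge1}H_\nu(T)/\sqrt{\log(eT)}$ for every $\epsilon$.
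\end{corollary}

We have not optimized the dependence of $H_\nu$ on $\eta$. For a reader who wants \eqref{eq:source} with the boundary crossing constants themselves, Appendix~\ref{app} derives it from Lemma~\ref{lem:last} whenever such constants exist.

\begin{corollary}[Asymptotic optimality]\label{cor:opt}
\IMEDUB{} satisfies $\limsup_T R(\nu,T)/\log T\le c(\nu)$ for every graph and every $\nu\in\cD$ if and only if $\Gamma_T(z,\mu)=o(\log T)$ for all $z<\mu$ in $\Theta$.
\end{corollary}

Theorem~\ref{th:main} and Corollary~\ref{cor:opt} allow two sub-optimal arms to have the same mean, a case in which \eqref{eq:source} is empty.

\section{\IMEDUB{} finite time analysis}\label{sec:analysis}

When an arm is pulled for the last time, its index is at most that of the leader and those of the leader's neighbours. This bounds its total number of pulls by quantities attached to single reward sequences, and it remains to integrate them.

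\subsection{Notations}

We draw the rewards in advance: the $k$-th pull of arm $b$ returns $X_{b,k}\sim\nu_b$, and all these variables are independent. Let $\muhat_b^k$ be the average of $X_{b,1},\dots,X_{b,k}$. Fix $0<\epsilon<\eta$. With $\sup\emptyset=0$, define the last deviation times
\[
L_b^+=\sup\{k\ge1:\muhat_b^k\ge\mu_b+\epsilon\},
\qquad
L_b^-=\sup\{k\ge1:\muhat_b^k\le\mu_b-\epsilon\},
\]
and, for $b\ne a^\star$,
\[
W_b=\sup\Big\{k\,e^{k\,\KL(\muhat_{b^+}^k|y_b)}\ :\ k\ge1,\ \muhat_{b^+}^k<y_b\Big\}.
\]
Finally, let $\cB_a=(\{a\}\cup\cV_a)\setminus\{a^\star\}$.

\subsection{Algorithm-based bound}

\begin{lemma}[Last pull]\label{lem:last}
For $a\ne a^\star$ and $T\ge1$, the number $N_a(T)-1$ is at most the largest of
\[
L_b^+\ \text{ and }\ T\wedge W_b\quad(b\in\cB_a)
\]
and, only if $a\in\cV_{a^\star}$,
\[
L_{a^\star}^-\ \text{ and }\ \frac{\log T}{\KL(\mu_a+\epsilon|\mu^\star-\epsilon)} .
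\]
\end{lemma}

\begin{proof}
We may assume that $n=N_a(T)-1\ge1$. Let $t+1\le T$ be the time of the last pull of $a$, so that $t\ge|\cA|$ and $N_a(t)=n$. The leader $b=\ahat^\star_t$ belongs to $\{a\}\cup\cV_a$, and the sampling rule gives
\begin{equation}\label{eq:index}
\log n\le I_a(t)\le I_{b'}(t)\qquad\text{for all }b'\in\{b\}\cup\cV_b .
\end{equation}
Since $I_b(t)=\log N_b(t)$, we get $n\le N_b(t)\le T$ and $I_a(t)\le\log T$.

Suppose that $b\ne a^\star$. If $\muhat_b(t)\ge\mu_b+\epsilon$, then $n\le N_b(t)\le L_b^+$. Otherwise $\muhat_{b^+}(t)\le\muhat^\star(t)<\mu_b+\epsilon<y_b$, so \eqref{eq:index} and the monotonicity of $\KL$ give $n\le e^{I_{b^+}(t)}\le W_b$.

Suppose that $b=a^\star$, which forces $a\in\cV_{a^\star}$. If $\muhat^\star(t)\le\mu^\star-\epsilon$, then $n\le N_{a^\star}(t)\le L_{a^\star}^-$. If $\muhat_a(t)\ge\mu_a+\epsilon$, then $n\le L_a^+$. Otherwise $n\,\KL(\mu_a+\epsilon|\mu^\star-\epsilon)\le I_a(t)\le\log T$.
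\end{proof}

\subsection{Non-reliable means}

\begin{lemma}[Last deviation times]\label{lem:L}
For every arm $b$, $\E_\nu[L_b^\pm]\le2\sigma^2/\epsilon^2$.
\end{lemma}

\begin{proof}
We include Kingman's argument. Let $\delta=\epsilon/2$, $Y_i=\pm(X_{b,i}-\mu_b)-\delta$ and $M_k=\max_{0\le j\le k}(Y_1+\dots+Y_j)$. Put $Z=M_k+Y_{k+1}$. Splitting off the first step of the walk shows that $M_{k+1}$ has the law of $Z_+$. As $M_{k+1}\ge M_k\ge0$, we have $\E[Z_+^2]\ge\E[M_k^2]$ and $\E[Z_-]=\E[Z_+]-\E[Z]\ge\delta$. Therefore
\[
\E[M_k^2]+\delta^2\le\E[Z_+^2]+\E[Z_-^2]=\E[Z^2]\le\E[M_k^2]-2\delta\,\E[M_k]+\sigma^2+\delta^2,
\]
that is, $\E[M_k]\le\sigma^2/(2\delta)$. If $\pm(\muhat_b^k-\mu_b)\ge\epsilon$, then $k\delta\le M_k$. Thus $L_b^\pm\le\sup_kM_k/\delta$, and monotone convergence concludes.
\end{proof}

\subsection{Non-reliable leader}

\begin{lemma}[From $k$ rewards to one]\label{lem:one}
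Let $z<\mu$ in $\Theta$, $U\ge1$ and $g(x)=U\wedge e^{\KL^+(x|z)}$. If $X_1,\dots,X_k$ are independent with law $p(\mu)$ and average $\overline X$, then
\[
\E\big[g(\overline X)^k\big]\le1+k\,\E[g(X_1)].
\]
\end{lemma}

\begin{proof}
For $m\le z$ in $\Theta$, consider the likelihood ratio
\begin{equation}\label{eq:ell}
\ell_m(x)=\frac{f(x,m)}{f(x,z)}=\exp\big(\KL(m|z)+(\theta_z-\theta_m)(m-x)\big).
\end{equation}
With $s=\theta_z-\theta_m\ge0$, the convexity of $\psi$ gives
\begin{equation}\label{eq:mean}
\E[\ell_m(X_1)]=\exp\big(\psi(\theta_\mu-s)-\psi(\theta_\mu)-\psi(\theta_z-s)+\psi(\theta_z)\big)\le1 .
\end{equation}
The derivative $\partial_m\ell_m(x)$ has the sign of $x-m$, and $\ell_z=1$. Hence, on the interval $J=\{m\in\Theta:m\le z,\ \KL(m|z)\le\log U\}$, the envelope $h(x)=\sup_{m\in J}\ell_m(x)$ satisfies
\begin{equation}\label{eq:ftc}
h(x)^j=1+\int_J\big(\partial_m[\ell_m(x)^j]\big)_-\,dm\qquad(j\ge1).
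\end{equation}
Now $\ell_m(\overline X)^k=\prod_i\ell_m(X_i)$, so the product rule yields
\[
h(\overline X)^k\le1+\sum_{i=1}^k\int_J\big(\partial_m\ell_m(X_i)\big)_-\prod_{i'\ne i}\ell_m(X_{i'})\,dm .
\]
By independence, \eqref{eq:mean}, and \eqref{eq:ftc} with $j=1$,
\[
\E\big[h(\overline X)^k\big]\le1+k\big(\E[h(X_1)]-1\big).
\]
It remains to compare $h$ with $g$. Let $m_0=\inf J$. For $x\ge m_0$ we have $h(x)=g(x)$ by \eqref{eq:dual}. If $x\in\overline\Theta$ and $x<m_0$, then $m_0\in\Theta$ and $\KL(m_0|z)=\log U$, so $h(x)=\ell_{m_0}(x)\ge U$ by \eqref{eq:ell}. Thus $g\le h$, and $\E[h(X_1)]\le\E[g(X_1)]+1$ by \eqref{eq:mean}.
\end{proof}

\begin{lemma}[Cost of a wrong leader]\label{lem:W}
For $b\ne a^\star$ and $T\ge1$, $\E_\nu[T\wedge W_b]\le H_\nu(T)$.
\end{lemma}

\begin{proof}
Write $y=y_b$, $z=z_b$, $\Gamma=\Gamma_T(z,\mu_{b^+})\ge1$ and $q=e^{-\KL(y|z)}<1$. Take $U=T/q$ in Lemma~\ref{lem:one}, so that $\E[g(X_{b^+,1})]\le\Gamma/q$. For $x<y$, \eqref{eq:dual} and \eqref{eq:ell} give
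\[
\KL(x|z)=\KL(x|y)+\log\ell_y(x)\ge\KL(x|y)+\KL(y|z),
\]
and hence $T\wedge e^{\KL(x|y)}\le q\,g(x)$. Since $T\wedge(ku^k)\le k(T\wedge u)^k$ for $u\ge1$, bounding the supremum in $W_b$ by a sum gives
\[
\E_\nu[T\wedge W_b]\le\sum_{k\ge1}kq^k\,\E\big[g(\muhat_{b^+}^k)^k\big]
\le\Gamma\sum_{k\ge1}k(k+1)q^{k-1}=\frac{2\Gamma}{(1-q)^3}.\qedhere
\]
\end{proof}

\subsection{Upper bounds on the numbers of pulls}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The list in Lemma~\ref{lem:last} contains $|\cV_a|+1\le d+1$ last deviation times and at most $d+1$ variables $T\wedge W_b$. Bound the largest element by the sum, and apply Lemmas~\ref{lem:L} and~\ref{lem:W}.
\end{proof}

\begin{proof}[Proof of sufficiency in Corollaries~\ref{cor:source} and~\ref{cor:opt}]
Assume (i). There is nothing to prove if $\epsilon_\nu=0$. Otherwise $\eta=\epsilon_\nu$ is admissible and the stated $C_\epsilon$ is finite. Then $(d+1)H_\nu(T)\le2d\,C_\epsilon\sqrt{\log(eT)}$ and $(d+1)\sigma^2\le d(2d+3)\sigma^2_{\epsilon_\nu}$, so Theorem~\ref{th:main} implies \eqref{eq:source} term by term.

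For Corollary~\ref{cor:opt}, divide the bound of Theorem~\ref{th:main} by $\log T$, let $T\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\section{Necessity of the condition and examples}\label{sec:examples}

The upper bound is now proved. We next show that $\Gamma_T$ is a cost that the algorithm really pays.

\begin{proposition}[One unlucky reward]\label{prop:nec}
Let $G$ be the path $1-2-3$, and let $z<\mu_1<\mu_2<\mu_3$ in $\Theta$, so that $1\notin\cV_{a^\star}$. There is $\rho>0$ such that, under \IMEDUB,
\[
\E_\nu[N_1(T+2)]\ge\rho\,\Gamma_T(z,\mu_2)\qquad\text{for all integers }T\ge1 .
\]
\end{proposition}

\begin{proof}
Let $A$ be the event that $X_{3,1}\le z$ and that $\muhat_1^k>z$ for all $k\ge1$. The first condition has positive probability because $p(\mu_3)$ is equivalent to $p(z)$. So does the second, because a random walk with positive drift stays positive with positive probability. Thus $\rho=\P(A)>0$, and $A$ is independent of $X=X_{2,1}$.

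Suppose that $A$ holds and $X<z$. After the three initial pulls, and until arm $2$ is pulled again, arm $1$ is the leader and only arms $1$ and $2$ are candidates. Their indexes satisfy $I_1(t)=\log N_1(t)$ and $I_2(t)\ge\KL(X|z)$. Arm $1$ is therefore pulled as long as $N_1(t)<e^{\KL(X|z)}$, and so
\[
N_1(T+2)\ge T\wedge e^{\KL^+(X|z)}.
\]
This inequality is trivial when $X\ge z$. Integrating it over $A$ concludes.
\end{proof}

\begin{proof}[Proof of necessity in Corollaries~\ref{cor:source} and~\ref{cor:opt}]
Given $z<\mu$, apply Proposition~\ref{prop:nec} with $\mu_2=\mu$. Inequality~\eqref{eq:source} for arm $1$ gives $\Gamma_T(z,\mu)=O(\sqrt{\log T})$. If the regret bound of Corollary~\ref{cor:opt} holds on $\cD$, then \IMEDUB{} is consistent. By Proposition~\ref{prop:lb}, arm $2$ alone contributes at least $(c(\nu)-o(1))\log T$ to the regret. Hence $\E_\nu[N_1(T)]=o(\log T)$, and $\Gamma_T(z,\mu)=o(\log T)$.
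\end{proof}

\paragraph{Bernoulli and Poisson distributions.}
Here $\KL^+(X|z)\le\KL(0|z)$, so $\Gamma_T(z,\mu)$ is at most $1/(1-z)$ and $e^z$ respectively.

\paragraph{Gaussian distributions.}
With variance $s^2$, expanding the squares gives
\[
\Gamma_T(z,\mu)\le1+\frac1{s\sqrt{2\pi}}\int_{-\infty}^ze^{-(\mu-z)(z-x)/s^2}dx=1+\frac{s}{\sqrt{2\pi}\,(\mu-z)} .
\]
For these three families \eqref{eq:source} holds, and Theorem~\ref{th:main} says more: a sub-optimal arm outside $\cV_{a^\star}$ has a bounded expected number of pulls.

\paragraph{Exponential distributions.}
Here $e^{\KL(x|z)}=(z/x)e^{x/z-1}$, which is at most $T$ on $[z/T,z]$. Hence
\[
\Gamma_T(z,\mu)\ge\int_{z/T}^z\frac zx\,e^{x/z-1}\,\frac{e^{-x/\mu}}{\mu}\,dx\ge\frac{z}{e\mu}\log T .
\]
On the path with means $(1,2,3)$, for instance, $\E_\nu[N_1(T)]=\Omega(\log T)$. No constants make \eqref{eq:source} true, and by Corollary~\ref{cor:opt} the algorithm is not asymptotically optimal for this family.

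The step that fails in \citet{SMM21} is their Theorem~15, which quotes the boundary crossing bound \eqref{eq:bc} below with no condition on the family. For an exponential reward $X$, the event $\{X\le y/(en)\}$ already implies $\KL(X|y)\ge\log n$. Its probability is of order $1/n$, which is larger than \eqref{eq:bc} allows.

\section*{Conclusion}

The finite-time analysis of \IMEDUB{} comes down to the last pull of an arm and two expectations over independent rewards. The lower-order term is governed by $\Gamma_T$, the expected delay caused by one unlucky first reward. Its growth decides both whether the bound of \citet{SMM21} holds and whether the algorithm is asymptotically optimal.

\appendix

\section{The bound with boundary crossing constants}\label{app}

Nothing above depends on this appendix. It checks that Lemma~\ref{lem:last} loses nothing in the constants of \eqref{eq:source}.

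Let $\eta=\epsilon_\nu>0$. For an arm $u$ that is not the worst, let $B_u(n)$ be the event that some $k\le n$ satisfies $\muhat_u^k<\mu_u-\eta$ and $k\,\KL(\muhat_u^k|\mu_u-\eta)\ge\log(n/k)$. The constants of \citet{SMM21} at accuracy $\eta$ are a pair $(c,C)$ such that, for all such $u$,
\begin{equation}\label{eq:bc}
\P\big(B_u(n)\big)\le\frac{C}{n\sqrt{\log(cn)}}\qquad(cn>1).
\end{equation}
Their proof uses this inequality at accuracy $\epsilon_\nu$, although \eqref{eq:source} displays both subscripts $\epsilon$ and $\epsilon_\nu$. The events shrink as the accuracy parameter grows, so either pair may be used below.

\begin{proposition}
If $(c,C)$ satisfies \eqref{eq:bc}, then \eqref{eq:source} holds with $c_\epsilon=c_{\epsilon_\nu}=c$ and $C_\epsilon=C$, whenever its square root is defined.
\end{proposition}

\begin{proof}
Let $r_n$ be the minimum of $1$ and the right side of \eqref{eq:bc}, with $r_n=1$ if $cn\le1$. Comparison with an integral gives $\sum_{n\le T}r_n\le1+c^{-1}+2C\sqrt{\log(cT)}$.

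If $W_b\ge n$, then $L_{b^+}^-\ge n$ or $B_{b^+}(n)$ holds. By Lemma~\ref{lem:last}, the event $\{N_a(T)-1\ge n\}$ therefore implies one of three things: a last deviation time is at least $n$; the logarithmic term of Theorem~\ref{th:main} is at least $n$; or $\bigcup_{b\in\cB_a}B_{b^+}(n)$ holds. We claim that this union can be replaced by an event of probability at most $d\,r_n$.

This is clear if $|\cB_a|\le d$. Otherwise $a$ has $d$ neighbours and none is $a^\star$. In that case $d\ge2$, since $a^+$ is adjacent to $a$ and to a better arm. Any better neighbour of an arm $b$ may serve as $b^+$, and we distinguish two cases.
\begin{itemize}
\item If $a$ has a worse neighbour $b$, choose $b^+=a$. When $b$ is the leader, the proof of Lemma~\ref{lem:last} gives $N_a(T)-1\le\max(L_b^+,L_a^-)$. So $b$ can be dropped from the union.
\item Otherwise $a$ has two better neighbours $u$ and $v$, and $B_{a^+}(n)$ can be replaced by $B_u(n)\cap B_v(n)$. If the $d+2$ arms $u$, $v$ and $b^+$ ($b\in\cV_a$) are not distinct, then $d$ of their events cover the union. If they are distinct, the events are independent, and the union has probability at most $1-(1-r_n^2)(1-r_n)^2+(d-2)r_n\le d\,r_n$.
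\end{itemize}
At most $2d+3$ last deviation times have been used. Summing over $n\le T$ and applying Lemma~\ref{lem:L}, we obtain
\[
\E_\nu[N_a(T)]\le\frac{\ind\{a\in\cV_{a^\star}\}\log T}{\KL(\mu_a+\epsilon|\mu^\star-\epsilon)}
+d\Big(1+c^{-1}+2C\sqrt{\log(cT)}\Big)+(2d+3)\frac{2\sigma^2}{\epsilon^2}+1,
\]
which implies \eqref{eq:source}.
\end{proof}

\end{document}
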